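\documentclass[letterpaper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Operator-Side Tikhonov Regularization Accelerates\\ Every Dissipative Base Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen recently showed that extragradient and past extragradient reach the optimal $O(1/k)$ last-iterate residual rate on monotone Lipschitz equations when a vanishing Tikhonov term is added to the operator they query. Each proof rests on a residual potential tailored to the method. We ask which base methods have such a potential. We consider explicit fixed-coefficient methods with any number of queries, any stable linear memory, and nonnegative update weights. For these, we prove that a potential which contracts the residual and controls its oscillation exists if and only if the method satisfies the classical regret inequality behind ergodic rates. Every such method therefore has last-iterate residual $O(1/\sqrt k)$, and the Tikhonov weight $\alpha/(k+\beta)$ improves this to $O(1/k)$ for every $\alpha>1$. No small-step assumption and no smoothness beyond Lipschitz continuity are needed. The argument extends to single-call splitting methods for monotone inclusions.
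\end{abstract}

\section{Introduction}

Explicit methods for a monotone Lipschitz equation $F(x)=0$ are usually analyzed twice. The first analysis is a regret inequality. It takes a few lines and gives rates for the averaged and the best iterate. The second analysis bounds the last-iterate residual $\norm{F(x_k)}$. It needs a decreasing potential comparable to the squared residual, and is much harder to find. Extragradient (EG) and past extragradient (PEG) date from 1976 and 1980 \cite{Kor76,Pop80}, while their residual potentials were found four decades later with computer assistance \cite{GLG22,GTG22,COZ22}.

Chen \cite{Chen26} showed that these potentials also yield acceleration. His operator-side rule runs the base method on
\begin{equation}\label{eq:Gk}
 G_k(x)=\eta F(x)+\delta_k(x-x_0),\qquad \delta_k=\frac{\alpha}{k+\beta},
\end{equation}
and gives $\norm{F(x_k)}=O(1/k)$ for EG and PEG. The proof balances progress on $G_k$, drift from $G_k$ to $G_{k+1}$, and bias relative to $F$. The rule makes sense for any base method, but the progress estimate is proved separately for each, from its own residual potential. Which base methods does the rule accelerate, and must a new potential be found for each of them?

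We show that the first, easy analysis is always enough. The obstacle is that a residual is essentially a difference of consecutive iterates, and for nonlinear $F$ the differences of a trajectory do not form a trajectory. The regret inequality therefore cannot be applied to them. We apply it instead in a frame that moves with the iterates. This is possible because a monotone operator is nearly affine along any long segment on which monotonicity is nearly tight.

\paragraph{Contributions.}
Call a fixed-coefficient method \emph{dissipative} if it satisfies the regret inequality of Definition~\ref{def:diss}. Theorem~\ref{thm:potential} shows that dissipativity is equivalent to the existence of a residual potential. Theorem~\ref{thm:rates} deduces that every dissipative method has last-iterate residual $O(LR/\sqrt k)$, and $O(LR/k)$ under \eqref{eq:Gk}. Here $L$ is the Lipschitz constant and $R$ is the initial distance to a solution. The latter order is optimal \cite{YR21}, and any $\alpha>1$ and $\beta>0$ will do, whatever the method. For small steps, dissipativity is decided by the sign of one number computed from the coefficients. Large steps are covered too: for EG with two different step sizes, both rates hold on the entire region where the base method converges. Our constants are large, and for EG and PEG themselves the method-specific proofs give much better ones.

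\paragraph{Organization.}
Section~\ref{sec:background} describes the methods and earlier work. Section~\ref{sec:diss} defines dissipativity and verifies it in examples. Section~\ref{sec:main} proves the two theorems. Appendix~\ref{app:incl} treats inclusions.

\section{Background and Preliminaries}\label{sec:background}

\subsection{Problem Setup}

Let $\cM_\ell$ be the class of monotone $\ell$-Lipschitz maps $G:\cH\to\cH$, where $\cH$ is any real Hilbert space. We are given $F\in\cM_L$ with a zero $x^*$, and we put $R=\norm{x_0-x^*}$. The step size is absorbed into the operator, so the base method queries $G=\eta F$. Real matrices act on tuples of vectors by linear combination, and tuples carry the product norm.

For $Z=(y,g)$ and $Z'=(y',g')$ in $\cH^2$, define the \emph{slack}
\[
 [Z,Z']=\ip{g-g',y-y'}.
\]
It is a quadratic form in $Z-Z'$, and is nonnegative on the graph of a monotone operator. We use three standard facts \cite{BC17}. Members of $\cM_\ell$ are maximally monotone. A maximally monotone operator that is strongly monotone has a zero. If $\cA$ is maximally monotone, every vector equals $y+g$ for some $(y,g)\in\gra\cA$ (Minty's theorem).

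\subsection{Base Methods}

A \emph{template} keeps an iterate $x_k\in\cH$ and a memory $m_k\in\cH^r$, where $r\ge0$. Iteration $k$ obtains $s$ values $g_{k,i}=G(y_{k,i})$, collected in $g_k\in\cH^s$, according to
\begin{equation}\label{eq:template}
\begin{gathered}
 y_{k,i}=x_k-(\mathsf Cm_k+\mathsf Dg_k)_i,\qquad m_{k+1}=\mathsf Am_k+\mathsf Bg_k,\\
 x_{k+1}=x_k-u_k,\qquad u_k=\sum_{i=1}^s b_ig_{k,i}.
\end{gathered}
\end{equation}
Here $\mathsf D$ is strictly lower triangular, $\mathsf A$ has spectral radius less than one, $b_i\ge0$, and $\sum_ib_i=1$. A \emph{run} of $G$ is a trajectory from an arbitrary state $(x_0,m_0)$. We call $\zeta_k=(m_k,g_k)$ the \emph{signal} and write $o_i(\zeta_k)=x_k-y_{k,i}$. Each $o_i$ is a fixed linear map.

If $G$ is a constant $v$, the signal converges to the steady value
\[
 \zeta^\circ(v)=\bigl((I-\mathsf A)^{-1}\mathsf B\mathbf 1v,\ \mathbf 1v\bigr).
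\]
Define numbers $c_i$ by $o_i(\zeta^\circ(v))=c_iv$, so that query $i$ looks $c_i$ steps ahead. We set
\[
 \kappa=2\sum_ib_ic_i-1,\qquad \phi_k=\zeta_k-\zeta^\circ(u_k).
\]
Thus $\phi_k$ is the unsteady part of the signal.

\paragraph{Extragradient.}
EG with extrapolation ratio $\lambda>0$ has $y_{k,1}=x_k$, $y_{k,2}=x_k-\lambda g_{k,1}$, and $u_k=g_{k,2}$. Here $\kappa=2\lambda-1$. The usual method has $\lambda=1$.

\paragraph{Past extragradient.}
PEG with ratio $\lambda$ has one query, $m_k=g_{k-1}$, and $y_k=x_k-\lambda g_{k-1}$. Again $\kappa=2\lambda-1$. The ratio $(1+\sqrt5)/2$ gives the unconstrained fixed-step golden ratio algorithm \cite{Mal20}.

\paragraph{Other templates.}
The forward step has $\kappa=-1$. Lookahead \cite{ZLHB19}, which takes $s$ forward steps and keeps a fraction $\vartheta$ of the displacement, has $\kappa=(s-1)/(\vartheta s)-1$. The class also contains EG with repeated extrapolation, optimistic methods with momentum or delay, and all consistent explicit Runge--Kutta methods with nonnegative weights.

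\subsection{Related Work}

\paragraph{Anchored methods.}
The $O(1/k)$ residual rate was first obtained in \cite{YR21}, and for other anchored variants of EG and PEG in \cite{LK21,TL21}. Yoon and Ryu \cite{YR25} show that several of these variants follow nearly the same path. The frameworks of \cite{TN25} allow search directions that obey prescribed error bounds. The anchored optimistic methods of \cite{SYL26} use two step sizes, whose ratio tends to one in the accelerated results. Each of these works analyzes an update of a specified form. Halpern iteration with inexact resolvents \cite{Dia20} uses an inner solver, at the price of a second loop and a logarithm. The anchored forward step gives $O(1/\sqrt k)$ with vanishing steps \cite{Chen26,SST26,CZ26}. The rule \eqref{eq:Gk} and the progress--drift--bias argument in Section~\ref{sec:rates} are taken from \cite{Chen26}.

\paragraph{Unanchored last iterates.}
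The $O(1/\sqrt k)$ rate of EG was proved in \cite{GPDO20} under a Lipschitz Jacobian assumption. That assumption was removed for EG and PEG in \cite{GLG22,GTG22,COZ22}. In the generalized EG analysis of \cite{TN24}, the last-iterate results need smaller parameter ranges than the best-iterate results. Theorem~\ref{thm:rates} shows that no such loss is necessary for dissipative templates.

\paragraph{Tools.}
The regret inequality is of the type used in \cite{Nem04,SALS15}, and the state-space description follows \cite{LRP16}. Lemma~\ref{lem:slide} repackages the transportation formula and the Br{\o}ndsted--Rockafellar property for enlargements of monotone operators \cite{BSS99}. The transportation formula is normally used for ergodic rates \cite{MS10}. Using a square function to find a scale at which a curve is nearly straight is a classical idea \cite{Dor85}.

\section{Dissipative Base Methods}\label{sec:diss}

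\subsection{The regret inequality}

\begin{definition}\label{def:diss}
A template is \emph{$\ell$-dissipative} if there are $\mu,\Gamma>0$ such that every run of every $G\in\cM_\ell$ satisfies, for all $N\ge1$ and $p\in\cH$,
\begin{equation}\label{eq:regret}
 2\sum_{k<N}\sum_ib_i\ip{g_{k,i},y_{k,i}-p}+\mu\sum_{k<N}\norm{\zeta_k}^2
 \le\norm{x_0-p}^2+\Gamma\norm{\zeta_0}^2 .
\end{equation}
\end{definition}

We make no assumption on how \eqref{eq:regret} is proved. Define the quadratic form $\cQ(\zeta)=2\sum_ib_i\ip{g_i,o_i(\zeta)}-\norm{u}^2$. The linear equations \eqref{eq:template} alone imply
\begin{equation}\label{eq:energy}
 \norm{x_k-p}^2-\norm{x_{k+1}-p}^2=2\sum_ib_i\ip{g_{k,i},y_{k,i}-p}+\cQ(\zeta_k).
\end{equation}
The worst choice in \eqref{eq:regret} is therefore $p=x_N$, and \eqref{eq:regret} is equivalent to
\begin{equation}\label{eq:diss}
 \sum_{k<N}\cQ(\zeta_k)\ge\mu\sum_{k<N}\norm{\zeta_k}^2-\Gamma\norm{\zeta_0}^2 .
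\end{equation}

Unless stated otherwise, $C$ denotes a positive constant that depends only on the template and on $\ell,\mu,\Gamma$. It may change between occurrences, and $C_N$ may also depend on $N$. Since $\cQ(\zeta^\circ(v))=\kappa\norm v^2$, a long steady run of a constant operator shows that dissipativity forces $\kappa>0$. Whenever $\kappa>0$, writing $\zeta=\zeta^\circ(u)+\phi$ and using Young's inequality gives
\begin{equation}\label{eq:low}
 \cQ(\zeta)\ge C^{-1}\norm\zeta^2-C\norm\phi^2 .
\end{equation}

\begin{lemma}[Finite-horizon stability]\label{lem:stab}
Let $G\in\cM_\ell$. Suppose some sequences satisfy \eqref{eq:template} and $\norm{g_{k,i}-G(y_{k,i})}\le\epsilon$ for $k<N$. Then a run of $G$ from any state within $\epsilon$ of $(x_0,m_0)$ has signals within $C_N\epsilon$ of $\zeta_k$ for $k<N$. Moreover, every run satisfies $\norm{\zeta_{k+1}}\le C\norm{\zeta_k}$.
\end{lemma}
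\begin{proof}
Each query point is a fixed linear function of the initial state and the earlier values. The first claim follows by induction over the $sN$ queries. For the second, compare the runs from $(x_k,m_k)$ and $(x_{k+1},m_{k+1})$. These states differ by at most $C\norm{\zeta_k}$.
\end{proof}

\subsection{Examples}

\begin{proposition}[Dissipativity tests]\label{prop:examples}
\leavevmode
\begin{enumerate}
\item[(i)] A template is $\ell$-dissipative for some $\ell>0$ if and only if $\kappa>0$.
\item[(ii)] EG with ratio $\lambda$ is $\ell$-dissipative if $\lambda^2\ell^2<\min\{1,2\lambda-1\}$. Otherwise its residual fails to vanish for some linear $G\in\cM_\ell$.
\item[(iii)] PEG with ratio $\lambda\ge1$ is $\ell$-dissipative if $\ell\bigl(\lambda+\sqrt{\lambda/(2\lambda-1)}\bigr)<1$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Necessity was noted above. Let $\kappa>0$; the constants below are uniform in $\ell\le1$. Lipschitz continuity and Lemma~\ref{lem:stab} bound $\norm{g_{k,i}-u_k}$ and $\norm{u_{k+1}-u_k}$ by $C\ell\norm{\zeta_k}$. Hence the memory part $\psi_k$ of $\phi_k$ satisfies $\norm{\psi_{k+1}-\mathsf A\psi_k}\le C\ell\norm{\zeta_k}$. Since the powers of $\mathsf A$ decay geometrically,
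\[
 \sum_{k<N}\norm{\phi_k}^2\le C\norm{\zeta_0}^2+C\ell^2\sum_{k<N}\norm{\zeta_k}^2 .
\]
For small $\ell$, this and \eqref{eq:low} give \eqref{eq:diss}.

(ii) Within one iteration, put $d=g_2-g_1$. Then $\norm d\le\lambda\ell\norm{g_1}$, $\ip{d,g_1}\le0$, and
\[
 \cQ(\zeta)=(2\lambda-1)\norm{g_1}^2+2(\lambda-1)\ip{d,g_1}-\norm d^2 .
\]
This is at least $(2\lambda-1-\lambda^2\ell^2)\norm{g_1}^2$ if $\lambda\le1$, and at least $(1-\lambda\ell)(2\lambda-1+\lambda\ell)\norm{g_1}^2$ if $\lambda\ge1$. Also $\norm\zeta\le C\norm{g_1}$, which proves the first claim. If $\lambda\ell\ge1$, the operator $I/\lambda$ gives $x_{k+1}=x_k$. If $\lambda^2\ell^2\ge2\lambda-1$, take $G=\ell J$, where $J$ is the quarter turn of $\mathbb R^2$. Each step then multiplies $\norm{x_k}^2$ by $(1-\lambda\ell^2)^2+\ell^2\ge1$.

(iii) Put $d_k=g_k-g_{k-1}$, $X^2=\sum_{0\le k<N-1}\norm{g_k}^2$, and $Y^2=\sum_{0\le k<N}\norm{d_k}^2$. We have
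\[
 \cQ(\zeta_k)=(\lambda-1)\norm{g_k}^2+\lambda\norm{g_{k-1}}^2-\lambda\norm{d_k}^2,
\]
so $\sum_{k<N}\cQ(\zeta_k)\ge(2\lambda-1)X^2-\lambda Y^2$. From $\norm{d_{k+1}}\le\ell\norm{g_k+\lambda d_k}$ we get $(1-\lambda\ell)Y\le\ell X+\norm{d_0}$. The hypothesis gives $\lambda\ell<1$ and $\lambda\ell^2<(2\lambda-1)(1-\lambda\ell)^2$. Finally, $\sum_{k<N}\norm{\zeta_k}^2\le C(X^2+Y^2+\norm{\zeta_0}^2)$, and \eqref{eq:diss} follows.
\end{proof}

\section{Main Results for Monotone Equations}\label{sec:main}

We first construct a residual potential for a fixed operator and then track it along \eqref{eq:Gk}. Combined with Proposition~\ref{prop:examples}, this gives the rate $O(LR/k)$ in the following ranges, for every $\alpha>1$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Base method} & \textbf{Parameters in \cite{Chen26}} & \textbf{Range proved here}\\
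\midrule
EG, ratio $\lambda$ & $\lambda=1$, $\eta L=1/8$, $\alpha=4$ & $(\lambda\eta L)^2<\min\{1,2\lambda-1\}$\\
PEG, ratio $\lambda\ge1$ & $\lambda=1$, $\eta L=1/8$, $\alpha=8$ & $\eta L\bigl(\lambda+\sqrt{\lambda/(2\lambda-1)}\bigr)<1$\\
Any template with $\kappa>0$ & not treated & $\eta L$ sufficiently small\\
Any $\ell$-dissipative template & not treated & $\eta L<\ell$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A Residual Potential for Every Dissipative Template}

We measure the oscillation of a run by
\[
 \Omega_n=\norm{\phi_n}^2,\qquad W_n=\Omega_n+\norm{\zeta_{n+1}-\zeta_n}^2 .
\]

\begin{theorem}[Dissipativity and Residual Potentials]\label{thm:potential}
Fix $\gamma\in(0,1)$. A template is $\ell$-dissipative if and only if there are constants $K,\bar\delta>0$, an integer $q$, and a quadratic form $P_n=P(\zeta_n,\dots,\zeta_{n+q})$ with fixed real coefficients that have the following property. For every $\delta\in[0,\bar\delta]$, every $\delta$-strongly monotone $G\in\cM_\ell$, every run of $G$, and every $n\ge0$,
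\begin{equation}\label{eq:potential}
 K^{-1}\norm{\zeta_n}^2\le P_n\le K\norm{\zeta_n}^2,\qquad
 P_{n+1}\le(1-2\gamma\delta)P_n-K^{-1}W_n .
\end{equation}
\end{theorem}

The potential looks $q$ iterations ahead. It is used only in the analysis.

\paragraph{Proof outline.}
The main task is to bound $\Omega$ by a telescoping term. Lemma~\ref{lem:lag} shows that $\Omega$ controls the slack between iterations $j$ apart, uniformly in $j$, for the queries with $b_i>0$. Lemma~\ref{lem:window} subtracts the mean velocity over a window of length $T$ and applies dissipativity to what remains. This bounds $\Omega$ by $1/T$ times an average slack. The queries with $b_i=0$, such as the first query of EG, contribute an extra term that measures how much the trajectory bends (Lemma~\ref{lem:cross}). The bending is summable over dyadic scales, so it cannot account for $\Omega$ at all of them (Lemma~\ref{lem:bend}).

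\subsubsection{Preparatory Lemmas}

We compute modulo telescoping terms. A \emph{local vector} is a fixed finite linear combination of entries of the signals $\zeta_{n+j}$, $j\in\mathbb Z$. Differences of iterates and of query points are local vectors. A \emph{local form} is a fixed finite linear combination of inner products of local vectors. For local forms, write $X\preceq Y$ if there are a local form $U$ and an index $n_0$ such that
\[
 X_n\le Y_n+U_n-U_{n+1}\qquad(n\ge n_0)
\]
along every run of every $G\in\cM_\ell$. Write $X\simeq Y$ if $X\preceq Y$ and $Y\preceq X$.

The relation $\preceq$ is transitive and is preserved by sums and nonnegative multiples. Every form is $\simeq$ to its time shifts, so we often omit $n$. The hidden form $U$ may depend on the lags and windows below, but \emph{the constants $C$ do not}. Let
\[
 Z_{n,i}=(y_{n,i},g_{n,i}),\qquad \Delta_jh_n=h_{n+j}-h_n,\qquad \Lambda_jh_n=2h_n-h_{n+j}-h_{n-j}.
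\]
Fix a query index $*$ with $b_*>0$, and define the nonnegative local forms
\[
 \sigma_j=\sum_ib_i[Z_{n,i},Z_{n+j,i}],\qquad \tau_{i,j}=[Z_{n,i},Z_{n+j,*}].
\]
In the following lemmas the template is $\ell$-dissipative.

\begin{lemma}[Uniform lag bound]\label{lem:lag}
For every $j$, we have $\sigma_j+\norm{\Delta_j\zeta}^2\preceq C\Omega$.
\end{lemma}
\begin{proof}
The lag-$j$ differences of a run satisfy the linear equations \eqref{eq:template}. By \eqref{eq:energy} with $p=0$, and then \eqref{eq:low},
\begin{align}
 \norm{\Delta_jx_n}^2-\norm{\Delta_jx_{n+1}}^2
 &=2\sigma_j+\cQ(\Delta_j\zeta_n)\label{eq:lagid}\\
 &\ge2\sigma_j+C^{-1}\norm{\Delta_j\zeta_n}^2-C_1(\Omega_n+\Omega_{n+j}),\label{eq:lagineq}
\end{align}
where $C_1$ depends only on the template. The left side telescopes.
\end{proof}

The next lemma says that a point of a monotone graph can be moved along a small fraction of a chord at small cost.

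\begin{lemma}[Sliding along a chord]\label{lem:slide}
Let $\cA$ be maximally monotone and fix $Z^-,Z^+\in\gra\cA$. Put $S(Z)=[Z,Z^-]+[Z,Z^+]+[Z^-,Z^+]$.
\begin{enumerate}
\item[(a)] For $Z,Z'\in\gra\cA$ and $t\in\mathbb R$,
\[
 [Z+t(Z^--Z^+),Z']\ge-|t|\bigl(S(Z)+S(Z')\bigr).
\]
\item[(b)] For $0<\theta\le1$, let $\widetilde\cA$ have graph $(1+2\theta)\gra\cA-\theta(Z^-+Z^+)$. Then $\widetilde\cA$ is maximally monotone, and it belongs to $\cM_\ell$ if $\cA$ does. For $Z\in\gra\cA$ and $|t|\le\theta$,
\[
 \dist\bigl(Z+t(Z^--Z^+),\gra\widetilde\cA\bigr)^2\le4\theta S(Z).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By polarization, the left side of (a) equals
\[
 [Z,Z']+t^2[Z^-,Z^+]+t\bigl([Z,Z^+]+[Z',Z^-]-[Z,Z^-]-[Z',Z^+]\bigr),
\]
and every slack here is nonnegative.

For (b), translating and dilating a graph preserves maximal monotonicity and Lipschitz constants. Let $\bar Z$ be the barycenter of $(Z_1,Z_2,Z_3)=(Z,Z^-,Z^+)$ with weights $(w_1,w_2,w_3)=(1,\theta+t,\theta-t)/(1+2\theta)$. For every $Z'\in\gra\cA$,
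\[
 0\le\sum_aw_a[Z_a,Z']=[\bar Z,Z']+\sum_{a<a'}w_aw_{a'}[Z_a,Z_{a'}]
 \le[\bar Z,Z']+\frac{2\theta S(Z)}{(1+2\theta)^2}.
\]
Minty's theorem provides $Z'$ with $\bar Z-Z'$ of the form $(h,-h)$. For this point, $[\bar Z,Z']=-\frac12\norm{\bar Z-Z'}^2$. Since $(1+2\theta)\bar Z-\theta(Z^-+Z^+)=Z+t(Z^--Z^+)$, the claim follows.
\end{proof}

\begin{lemma}[Dissipation in a moving frame]\label{lem:window}
For every sufficiently large power of two $T$,
\[
 \Omega\preceq\frac C{T^2}\sum_{i=1}^s\sum_{|j|\le T}\tau_{i,j}.
\]
\end{lemma}
\begin{proof}
Count time from $n$, so that the window is $0\le k<T$. Let $\E$ denote the average over $k$, or over independent $k,k'$, in this window. Put
\[
 v=\E u_k=\frac{x_0-x_T}T,\qquad \tilde\zeta_k=\zeta_k-\zeta^\circ(v),\qquad Z^-=Z_{0,*},\qquad Z^+=Z_{T,*}.
\]
Then
\begin{equation}\label{eq:chord}
 \frac{Z^--Z^+}T=(v,0)+\rho,\qquad \norm\rho\le\frac CT\norm{\zeta_T-\zeta_0}.
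\end{equation}
With $S$ as in Lemma~\ref{lem:slide}, define the error terms
\[
 e_k=\frac1T\Bigl(\sum_iS(Z_{k,i})+\norm{\zeta_T-\zeta_0}^2\Bigr).
\]
We estimate $\E\cQ(\tilde\zeta_k)$ from both sides.

\smallskip\noindent\textbf{Step 1: Lower bound.}
Split the window into blocks of length $N$, a power of two to be chosen. Take $T$ large enough that $\theta=(N+\max_i|c_i|)/T\le1$. On the block starting at $k_1$, put $t_{k,i}=k-k_1+c_i$. The iterates $x_k+(k-k_1)v$ and signals $\tilde\zeta_k$ satisfy \eqref{eq:template}, with query points $y_{k,i}+t_{k,i}v$ and values $g_{k,i}-v$. Lemma~\ref{lem:slide}(b) with $t=t_{k,i}/T$, together with \eqref{eq:chord}, gives a single operator $\widetilde G\in\cM_\ell$ such that
\[
 \bigl\|g_{k,i}-\widetilde G(y_{k,i}+t_{k,i}v)\bigr\|^2\le C_Ne_k
\]
throughout the block. The block is thus an approximate run of $\widetilde G-v$. By Lemma~\ref{lem:stab}, an exact run has signals $\zeta'_k$ with $\sum\|\zeta'_k-\tilde\zeta_k\|^2\le C_N\sum e_k$, where the sums range over the block. Applying \eqref{eq:diss} to that run and using Young's inequality gives
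\begin{equation}\label{eq:block}
 \sum\cQ(\tilde\zeta_k)\ge\frac\mu2\sum\|\tilde\zeta_k\|^2-\Gamma\|\tilde\zeta_{k_1}\|^2-C_N\sum e_k .
\end{equation}
The unsteady part of $\tilde\zeta_k$ is $\phi_k$, so $\Omega_k\le C\|\tilde\zeta_k\|^2$. In the other direction, $\tilde\zeta_k=\phi_k+\zeta^\circ(u_k-v)$, and $u_k-v$ is an average of differences $u_k-u_{k'}$. Lemma~\ref{lem:lag} therefore gives $\|\tilde\zeta_k\|^2\preceq C\Omega$. Summing \eqref{eq:block} over the $T/N$ blocks, we obtain
\[
 \E\cQ(\tilde\zeta_k)\succeq\bigl(C^{-1}-C/N\bigr)\Omega-C_N\E e_k .
\]
Fix $N$, independently of $T$, so that the coefficient of $\Omega$ is positive. Then
\begin{equation}\label{eq:lower}
 \Omega\preceq C\,\E\cQ(\tilde\zeta_k)+C\,\E e_k .
\end{equation}

\smallskip\noindent\textbf{Step 2: Upper bound.}
Let $\bar\phi=\E\tilde\zeta_k=\E\phi_k$ and $\bar\sigma=\E\sum_ib_i[Z_{k,i},Z_{k',i}]$. By \eqref{eq:lagid},
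\begin{equation}\label{eq:var}
 \E\cQ(\tilde\zeta_k)=\tfrac12\E\cQ(\zeta_k-\zeta_{k'})+\cQ(\bar\phi)\simeq\cQ(\bar\phi)-\bar\sigma .
\end{equation}
Put $\hat Z_{k,i}=Z_{k,i}+c_i(Z^--Z^+)/T$ and $\hat Z_i=\E\hat Z_{k,i}$. Separating means from fluctuations and using Lemma~\ref{lem:slide}(a),
\begin{equation}\label{eq:stages}
 \bar\sigma+\sum_{i,i'}b_ib_{i'}[\hat Z_i,\hat Z_{i'}]
 =\E\sum_{i,i'}b_ib_{i'}[\hat Z_{k,i},\hat Z_{k',i'}]\ge-C\,\E e_k .
\end{equation}
Let $\bar\phi_i=\E g_{k,i}-v$ be the $i$th value entry of $\bar\phi$. By \eqref{eq:chord},
\[
 \hat Z_i=\bigl(\E x_k-o_i(\bar\phi),\ v+\bar\phi_i\bigr)+c_i\rho .
\]
Since $\sum_ib_i\bar\phi_i=0$, the double sum on the left of \eqref{eq:stages} would equal $-\cQ(\bar\phi)$ if $\rho$ were zero. The terms containing $\rho$ are at most $C\|\bar\phi\|\norm\rho+C\norm\rho^2$. Hence
\begin{equation}\label{eq:upper}
 \cQ(\bar\phi)-\bar\sigma\le C\,\E e_k+\frac CT\|\bar\phi\|^2\preceq C\,\E e_k+\frac CT\Omega .
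\end{equation}

\smallskip\noindent\textbf{Step 3: Combining the bounds.}
Shifting time gives $[Z_{k,i},Z^-]\simeq\tau_{i,-k}$ and $[Z_{k,i},Z^+]\simeq\tau_{i,T-k}$. Also $[Z^-,Z^+]\le\sigma_T/b_*$. By Lemma~\ref{lem:lag},
\[
 \E e_k\preceq\frac1{T^2}\sum_i\sum_{|j|\le T}\tau_{i,j}+\frac CT\Omega .
\]
Combine this with \eqref{eq:lower}, \eqref{eq:var}, and \eqref{eq:upper}. For large $T$, the terms $C\Omega/T$ can be absorbed on the left.
\end{proof}

\begin{lemma}[Slack between different queries]\label{lem:cross}
For every $i$ and every $j\ge0$,
\[
 \tau_{i,j}+\tau_{i,-j}\preceq C\Omega+\ip{g_{n,i}-g_{n,*},\Lambda_jx_n}.
\]
\end{lemma}
\begin{proof}
Write $X=O(\Omega)$ if $\pm X\preceq C\Omega$. Call a local vector \emph{small} if its squared norm is $O(\Omega)$. The inner product of two small vectors is $O(\Omega)$. The entries of $\phi_n$ are small, and so are those of $\Delta_j\zeta_n$, by Lemma~\ref{lem:lag}. In particular, $h_n=g_{n,i}-g_{n,*}$ and $u_n-g_{n,*}$ are small.

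We first bound $\tau_{i,0}$. Fix an integer $j_0>|c_*-c_i|$ and let $|j|\le j_0$. Up to a small vector, $y_{n,i}-y_{n+j,*}$ equals $(j+c_*-c_i)u_n$. The vector $g_{n,i}-g_{n+j,*}=h_n-\Delta_jg_{n,*}$ is itself small. Moreover,
\[
 \ip{\Delta_jg_{n,*},g_{n,*}}\simeq-\tfrac12\norm{\Delta_jg_{n,*}}^2,
\]
so $\ip{\Delta_jg_{n,*},u_n}=O(\Omega)$. It follows that
\[
 \tau_{i,j}=(j+c_*-c_i)\ip{h_n,u_n}+O(\Omega)\qquad(|j|\le j_0).
\]
The left side is nonnegative, while the coefficient on the right has opposite signs at $j=\pm j_0$. Hence $\ip{h_n,u_n}=O(\Omega)$, and so $\tau_{i,0}=O(\Omega)$.

Now let $j$ be arbitrary and put $z_n=y_{n,i}-y_{n,*}$, a linear function of $\zeta_n$. Expanding both slacks around $Z_{n,*}$ gives
\[
 \tau_{i,j}+\tau_{i,-j}=2\tau_{i,0}+\tau_{*,j}+\tau_{*,-j}+\ip{z_n,\Lambda_jg_{n,*}}+\ip{h_n,\Lambda_jy_{n,*}}.
\]
The first three terms are $O(\Omega)$, because $\tau_{*,\pm j}\le\sigma_{\pm j}/b_*$. By a time shift, the fourth is $\simeq\ip{\Delta_jz_n,\Delta_jg_{n,*}}$, which is $O(\Omega)$. In the last term, $\Lambda_jy_{n,*}-\Lambda_jx_n=-o_*(\Lambda_j\zeta_n)$ is small.
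\end{proof}

\begin{lemma}[Total bending]\label{lem:bend}
For every $T\ge1$, we have $\sum_{j=1}^Tj^{-3}\norm{\Lambda_jx}^2\preceq C\Omega$.
\end{lemma}
\begin{proof}
A form $\sum_{l,l'}a_{ll'}\ip{u_{n+l},u_{n+l'}}$ is determined up to $\simeq$ by its symbol $\sum_{l,l'}a_{ll'}\cos((l-l')\omega)$. By the Fej\'er--Riesz theorem, a nonnegative cosine polynomial equals $|\sum_lw_le^{\mathrm il\omega}|^2$ for finitely many real $w_l$. A form with nonnegative symbol is therefore $\simeq\norm{\sum_lw_lu_{n+l}}^2\ge0$.

Since $\Lambda_jx_n=\sum_{l=0}^{j-1}(u_{n+l}-u_{n+l-j})$, the form in the lemma has symbol
\[
 \sum_{j=1}^T\frac{|1-e^{\mathrm ij\omega}|^4}{j^3|1-e^{\mathrm i\omega}|^2}
 \le C\sum_{j=1}^T\min\{j\omega^2,j^{-3}\omega^{-2}\}\le C\min\{1,T^2\omega^2\}
 \qquad(0<\omega\le\pi).
\]
The symbol of $T^{-1}\sum_{j=1}^T\norm{\Delta_ju}^2$ is $T^{-1}\sum_{j=1}^T(2-2\cos j\omega)$. It is at least $C^{-1}T^2\omega^2$ if $T\omega\le\pi$. Otherwise it is at least $1$, since $\sum_{j=1}^T\cos j\omega\le\pi/(2\omega)$. Thus the form in the lemma is $\preceq CT^{-1}\sum_{j=1}^T\norm{\Delta_ju}^2$, and Lemma~\ref{lem:lag} applies.
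\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:potential}}

In Steps 1--3 the template is $\ell$-dissipative.

\smallskip\noindent\textbf{Step 1: The oscillation telescopes.}
For any $\epsilon>0$,
\[
 \ip{g_{n,i}-g_{n,*},\Lambda_jx_n}\le C\epsilon T\,\Omega_n+(\epsilon T)^{-1}\norm{\Lambda_jx_n}^2 .
\]
Lemmas~\ref{lem:window} and~\ref{lem:cross} then give
\[
 \Omega\preceq C\Bigl(\frac1T+\epsilon\Bigr)\Omega+\frac C{\epsilon T^3}\sum_{j=1}^T\norm{\Lambda_jx}^2 .
\]
Fixing a small $\epsilon$, we obtain $\Omega\preceq CT^{-3}\sum_{j=1}^T\norm{\Lambda_jx}^2$ for all large powers of two $T$. Add these inequalities for $M$ distinct values of $T$. The sum of $T^{-3}$ over the powers of two $T\ge j$ is at most $2j^{-3}$. Lemma~\ref{lem:bend} therefore yields $M\Omega\preceq C\Omega$, with $C$ independent of $M$. Taking $M>C$ proves $\Omega\preceq0$. By Lemma~\ref{lem:lag}, also $W\preceq0$.

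\smallskip\noindent\textbf{Step 2: The telescoping form is nonnegative.}
We have a local form $U$ with $W_n\le U_n-U_{n+1}$ for $n\ge n_0$. Enlarge $n_0$ if necessary and replace $U_n$ by $U_{n+n_0}+\sum_{0\le l<n_0}W_{n+l}$. The inequality now holds for all $n\ge0$, and $U_n$ involves no signal before time $n$. Lemma~\ref{lem:stab} gives $|U_n|\le C\norm{\zeta_n}^2$.

If $G$ has a zero $p$, then \eqref{eq:regret} shows that $\zeta_n\to0$. Hence $U_n$ decreases to zero and is nonnegative. For general $G$, apply this to $(1-\epsilon)G+\epsilon\ell I\in\cM_\ell$ and let $\epsilon\downarrow0$; the form $U_n$ depends on only finitely many queries. Thus, along every run,
\begin{equation}\label{eq:U}
 W_n\le U_n-U_{n+1},\qquad W_n\le U_n\le C\norm{\zeta_n}^2 .
\end{equation}

\smallskip\noindent\textbf{Step 3: The potential.}
For a lag $j\ge2$ to be chosen, define
\[
 \bar u_n=\frac{x_n-x_{n+j}}j,\qquad V_n=\sum_{l=0}^jW_{n+l},\qquad
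 P_n=\norm{\bar u_n}^2+\frac{C_1+1}{j^2}\sum_{l=0}^jU_{n+l}.
\]
By \eqref{eq:lagineq} and \eqref{eq:U}, we have $P_n-P_{n+1}\ge(2\sigma_j+V_n)/j^2$. Since $\norm{\Delta_l\zeta_n}^2\le jV_n$ for $0\le l\le j$,
\begin{equation}\label{eq:compare}
 \norm{\zeta_n}^2\le C\norm{\bar u_n}^2+CjV_n,\qquad
 \norm{\bar u_n+\Delta_jy_{n,i}/j}^2\le CV_n/j .
\end{equation}
The first estimate and $U_{n+l}\le U_n\le C\norm{\zeta_n}^2$ bound $P_n$. The second estimate and strong monotonicity bound $\sigma_j$. Together they give
\[
 P_n\le\Bigl(1+\frac Cj\Bigr)\norm{\bar u_n}^2+CV_n,\qquad
 \frac{\sigma_j}{j^2}\ge\delta\Bigl(\Bigl(1-\frac1j\Bigr)\norm{\bar u_n}^2-CV_n\Bigr).
\]
Fix $j$ with $1-1/j\ge\gamma(1+C/j)$. Then
\[
 P_n-P_{n+1}\ge2\gamma\delta P_n+(j^{-2}-C\delta)V_n,
\]
which is the required contraction once $\bar\delta$ is small. The upper bound on $P_n$ in \eqref{eq:potential} follows from Lemma~\ref{lem:stab}. The lower bound follows from $P_n\ge\norm{\bar u_n}^2+V_n/j^2$ and \eqref{eq:compare}.

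\smallskip\noindent\textbf{Step 4: The converse.}
Assume \eqref{eq:potential}, and let constants depend on $K$. Every run then satisfies $\sum_nW_n\le C\norm{\zeta_0}^2$. If $\kappa>0$, summing \eqref{eq:low} proves \eqref{eq:diss}. It remains to show that $\kappa>0$.

Run the template on $G=\omega J$, with $J$ the quarter turn, $0<\omega\le\min\{1,\ell\}$, $\norm{x_0}=1$, and $m_0=0$. Then $\norm{\zeta_0}\le C\omega$, so $\sum_nW_n\le C\omega^2$. From $\norm{\Delta_1g_{n,1}}=\omega\norm{u_n+o_1(\Delta_1\zeta_n)}$ we get $\norm{\zeta_n}^2\le C\omega^{-2}W_n$. Hence $\sum_n\norm{\zeta_n}^2\le C$ and $x_n\to0$. Summing \eqref{eq:energy} with $p=0$ gives
\[
 1=\sum_n\cQ(\zeta_n)\le\sum_n\bigl(\kappa\norm{u_n}^2+C\norm{\zeta_n}\norm{\phi_n}\bigr)
 \le\kappa\sum_n\norm{u_n}^2+C\omega .
\]
For small $\omega$ this forces $\kappa>0$. \qed

\subsection{Last-Iterate Rates}\label{sec:rates}

\begin{theorem}[Residual Bounds for Dissipative Templates]\label{thm:rates}
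Consider an $\ell$-dissipative template and an operator $F\in\cM_L$ with a zero $x^*$. Start from $x_0$ and a memory with $\norm{m_0}\le\ell R$, for instance $m_0=0$.
\begin{enumerate}
\item[(a)] If $0<\eta L\le\ell$ and every iteration queries $\eta F$, then
\[
 \norm{F(x_k)}\le\frac{CLR}{\sqrt{k+1}}\qquad(k\ge0).
\]
\item[(b)] If $0<\eta L<\ell$, $\alpha>1$, $\beta>0$, and iteration $k$ queries the operator $G_k$ in \eqref{eq:Gk}, then
\[
 \norm{F(x_k)}\le\frac{CLR}{k+1}\qquad(k\ge0).
\]
\end{enumerate}
Here and in the proof, $C$ may also depend on $\eta L$, $\alpha$, and $\beta$. It does not depend on $F$, $\cH$, $x_0$, or $k$.
\end{theorem}

\begin{proof}
In both parts, the operator $G$ queried in iteration $k$ satisfies
\begin{equation}\label{eq:res}
 \norm{G(x_k)}\le\norm{g_{k,1}}+C\norm{o_1(\zeta_k)}\le C\norm{\zeta_k}.
\end{equation}
For (a), we have $\norm{\zeta_0}\le CR$, so \eqref{eq:regret} with $p=x^*$ gives $\sum_n\norm{\zeta_n}^2\le CR^2$. Since $P_n$ is nonincreasing and comparable to $\norm{\zeta_n}^2$, we get $(k+1)\norm{\zeta_k}^2\le CR^2$. Now use \eqref{eq:res}.

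For (b), apply Theorem~\ref{thm:potential} with some $\gamma\in(1/\alpha,1)$. Choose $k_0$ so that $\delta_k\le\min\{1,\bar\delta,\ell-\eta L\}$ for $k\ge k_0$. For these $k$ we have $G_k\in\cM_\ell$.

\smallskip\noindent\textbf{Step 1: Progress.}
Let $\mathcal E(G,\xi)$ be the value of $\sqrt{P_0}$ on the run of a fixed operator $G$ from the state $\xi$. Put
\[
 \xi_k=(x_k,m_k),\qquad E_k=\mathcal E(G_k,\xi_k),\qquad R_k=\norm{x_k-x^*}.
\]
The first iteration of the run that defines $E_k$ is the actual iteration $k$. Thus $E_k$ is comparable to $\norm{\zeta_k}$, and
\[
 E'_k\coloneqq\mathcal E(G_k,\xi_{k+1})\le(1-\gamma\delta_k)E_k .
\]

\smallskip\noindent\textbf{Step 2: Drift.}
By Lemma~\ref{lem:stab}, the first $q+2$ iterations of that run query points within $R_k+R+CE_k$ of $x_0$. At these points, $G_k$ and $G_{k+1}$ differ by at most
\[
 \epsilon=(\delta_k-\delta_{k+1})(R_k+R+CE_k).
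\]
By the same lemma, the signals that define $E'_k$ and $E_{k+1}$ differ by at most $C\epsilon$. They are all bounded by $C(E'_k+E_{k+1})$. Since $P$ is quadratic, $|E_{k+1}^2-(E'_k)^2|\le C\epsilon(E'_k+E_{k+1})$. With $t=k+\beta$, we conclude that
\begin{equation}\label{eq:recE}
 E_{k+1}\le\Bigl(1-\frac{\gamma\alpha}t\Bigr)E_k+\frac{C_2}{t^2}(R_k+R+E_k)
\end{equation}
for a constant $C_2$ and all $k\ge k_0$.

\smallskip\noindent\textbf{Step 3: Boundedness and the scalar recurrence.}
Monotonicity of $F$ gives
\[
 2\ip{g_{k,i},y_{k,i}-x^*}\ge\delta_k\bigl(\norm{y_{k,i}-x^*}^2-R^2\bigr)
 \ge\delta_k\bigl(\tfrac12R_k^2-R^2\bigr)-C\norm{\zeta_k}^2 .
\]
Insert this into \eqref{eq:energy}. After enlarging $C_2$,
\begin{equation}\label{eq:recR}
 R_{k+1}^2\le\Bigl(1-\frac\alpha{2t}\Bigr)R_k^2+\frac\alpha tR^2+C_2E_k^2 .
\end{equation}
Let $B=3C_2/(\gamma\alpha-1)$, and enlarge $k_0$ so that $k_0+\beta\ge\max\{B,4C_2B^2/\alpha\}$. For every $k$ we have $\norm{G_k(y)}\le C(\norm{y-x^*}+R)$. Induction over the queries therefore gives $R_k+\norm{\zeta_k}\le CR$ for $k\le k_0$. We can thus choose $M$ with $2R\le M\le CR$ such that
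\begin{equation}\label{eq:induct}
 R_k\le M,\qquad E_k\le\frac{BM}{k+\beta}
\end{equation}
at $k=k_0$. If \eqref{eq:induct} holds at some $k\ge k_0$, then \eqref{eq:recR} and \eqref{eq:recE} give
\begin{gather*}
 R_{k+1}^2\le M^2\Bigl(1-\frac\alpha{4t}+\frac{C_2B^2}{t^2}\Bigr)\le M^2,\\
 E_{k+1}\le\frac{BM}t-\frac{(\gamma\alpha B-3C_2)M}{t^2}=BM\Bigl(\frac1t-\frac1{t^2}\Bigr)\le\frac{BM}{t+1}.
\end{gather*}
Hence $R_k\le CR$ and $\norm{\zeta_k}\le CR/(k+1)$ for all $k\ge0$.

\smallskip\noindent\textbf{Step 4: Bias.}
By \eqref{eq:res}, $\eta\norm{F(x_k)}\le C\norm{\zeta_k}+\delta_k(R_k+R)\le CR/(k+1)$.
\end{proof}

The regularized PEG method of \cite{Chen26} also refreshes its stored value from $G_k(y_k)$ to $G_{k+1}(y_k)$. This moves the state by at most the $\epsilon$ of Step 2, which Lemma~\ref{lem:stab} allows. The proof therefore covers that version as well.

\section{Conclusion}

For the templates \eqref{eq:template}, a regret inequality already implies a residual potential. It therefore implies both the $O(1/\sqrt k)$ last-iterate rate and acceleration by the operator-side rule, with a Tikhonov schedule that does not depend on the method.

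The construction uses many time scales and gives poor constants. Whether a short potential always exists is open. Our results also do not cover negative update weights, or splitting methods that evaluate an operator twice per iteration, such as projected EG and Tseng's method.

\appendix
\section{An Extension to Monotone Inclusions}\label{app:incl}

Let $G\in\cM_\ell$ and let $\cA$ be maximally monotone. A \emph{splitting template} has state $(x_k,m_k,f_{k-1})$ and takes the form
\begin{gather*}
 y_k+\lambda a_k=x_k-\lambda f_{k-1}-\mathsf Cm_k,\qquad a_k\in\cA(y_k),\qquad f_k=G(y_k),\\
 u_k=a_k+f_k,\qquad d_k=f_k-f_{k-1},\\
 x_{k+1}=x_k-u_k,\qquad m_{k+1}=\mathsf Am_k+\mathsf B(u_k,d_k).
\end{gather*}
Here $\lambda>0$ and $\mathsf A$ has spectral radius less than one. Each iteration uses one resolvent and one evaluation of $G$. The signal is $\zeta_k=(m_k,u_k,d_k)$, and $x_k-y_k=o(\zeta_k)\coloneqq\lambda(u_k-d_k)+\mathsf Cm_k$. We call the template $\ell$-dissipative if \eqref{eq:regret} holds for the single pair $(y_k,u_k)$, uniformly over all such $G$ and $\cA$. With $\cQ(\zeta)=2\ip{u,o(\zeta)}-\norm u^2$, this is again equivalent to \eqref{eq:diss}, and the identities \eqref{eq:energy} and \eqref{eq:lagid} are unchanged.

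Taking $\lambda=1$ and no memory gives forward-reflected-backward splitting \cite{MT20}. In that case
\[
 \cQ(\zeta)=\norm{u-d}^2-\norm d^2,\qquad
 \norm{d_{k+1}}\le\ell\bigl(\norm{d_k}+\norm{u_{k+1}-d_{k+1}}\bigr).
\]
Summing as in Proposition~\ref{prop:examples}(iii) shows that it is $\ell$-dissipative for every $\ell<1/2$.

\begin{proposition}[Residual bound for splitting templates]
For each $\ell$-dissipative splitting template there is $\alpha_0$ with the following property. Let $F\in\cM_L$, $0\in(F+\cA)(x^*)$, $0<\eta L<\ell$, $\alpha>\alpha_0$, and $\beta>0$. Run the template on $(G_k,\eta\cA)$ from the state $(x_0,0,\eta F(x_0))$. Then, with $C$ as in Theorem~\ref{thm:rates},
\[
 \dist\bigl(0,(F+\cA)(y_k)\bigr)\le\frac{CLR}{k+1}\qquad(k\ge0).
\]
\end{proposition}
\begin{proof}
Resolvents are nonexpansive, so Lemma~\ref{lem:stab} remains valid when $(y_k,f_k)$ and $(y_k,a_k)$ lie within $\epsilon$ of the two graphs. The relation $\preceq$ now refers to runs of all pairs $(G,\cA)$. The form $\sigma_j=\ip{\Delta_ju,\Delta_jy}$ is the sum of the nonnegative slacks of $G$ and $\cA$. By \eqref{eq:lagid}, $\sigma_j\preceq C\norm{\Delta_j\zeta}^2$.

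\smallskip\noindent\textbf{Step 1: The moving frame.}
Use a window and blocks as in Lemma~\ref{lem:window}. Put $v=\E u_k$, $w=\E d_k$, and
\[
 \tilde\zeta_k=\zeta_k-\bigl((I-\mathsf A)^{-1}\mathsf B(v,w),v,w\bigr),\qquad \Theta=\E\|\tilde\zeta_k\|^2 .
\]
For $0\le j\le T/2$, averaging over $k<T/2$ gives $\norm{\Delta_j\zeta}^2\preceq8\Theta$. Splitting a longer lag in two gives $\norm{\Delta_j\zeta}^2\preceq32\Theta$ for $j\le T$. Hence $\sigma_j\preceq C\Theta$ for $j\le T$, and $\|\tilde\zeta_k\|^2\preceq C\Theta$ for each $k$ in the window.

On the block starting at $k_1$, put $t=k-k_1$ and
\[
 \tilde y_k=y_k+tv,\quad \tilde f_k=f_k-tw,\quad \tilde a_k=a_k+tw-v,\quad \tilde x_k=\tilde y_k+o(\tilde\zeta_k).
\]
These sequences satisfy the linear equations of the template, with signals $\tilde\zeta_k$. The chord $(y_0-y_T,f_0-f_T,a_0-a_T)/T$ is within $C\norm{\zeta_T-\zeta_0}/T$ of $(v,-w,w)$. Apply Lemma~\ref{lem:slide}(b) to each of the two graphs. The block is then an approximate run of $(\widetilde G,\widetilde\cA-v)$. Its squared errors are at most $C_Ne_k$, for nonnegative local forms $e_k\preceq C\Theta/T$. Thus \eqref{eq:block} holds, and summing it gives
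\[
 \E\cQ(\tilde\zeta_k)\succeq\bigl(\mu/2-C/N-C_N/T\bigr)\Theta .
\]
On the other hand, $\E\tilde\zeta_k=\bigl((I-\mathsf A)^{-1}(m_0-m_T)/T,0,0\bigr)$. As in \eqref{eq:var},
\[
 \E\cQ(\tilde\zeta_k)\preceq\cQ(\E\tilde\zeta_k)\preceq C\Theta/T^2 .
\]
Choosing first $N$ and then $T$ large proves $\Theta\preceq0$. Therefore $W\coloneqq\norm{\Delta_1\zeta}^2\preceq0$.

\smallskip\noindent\textbf{Step 2: The potential.}
Step 2 of the proof of Theorem~\ref{thm:potential}, with $p$ a zero of $G+\cA$, gives a form $U$ satisfying \eqref{eq:U}. Set $P_n=\norm{u_n}^2+CU_n$ with $C$ large. If $G$ is $\delta$-strongly monotone, \eqref{eq:lagid} with $j=1$ gives
\[
 P_n-P_{n+1}\ge2\sigma_1+W_n\ge\delta\norm{u_n}^2+(1-C\delta)W_n .
\]
We also have $\norm{d_{n+1}}\le\ell\norm{\Delta_1y_n}$ and $(I-\mathsf A)m_n=\mathsf B(u_n,d_n)-\Delta_1m_n$. These imply $\norm{\zeta_n}^2\le C(\norm{u_n}^2+W_n)$. Hence \eqref{eq:potential} holds for some $\gamma>0$. Put $\alpha_0=1/\gamma$.

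\smallskip\noindent\textbf{Step 3: Tracking.}
Steps 1--3 of the proof of Theorem~\ref{thm:rates} now apply to the pair $(y_k,u_k)$. The bound for $k\le k_0$ follows by comparison with the constant run of $(\eta F,\eta\cA)$ at the state $(x^*,0,\eta F(x^*))$. We obtain $\norm{y_k-x_0}\le CR$ and $\norm{u_k}\le CR/(k+1)$. Since $u_k-\delta_k(y_k-x_0)\in\eta(F+\cA)(y_k)$, the claim follows.
\end{proof}

\end{document}
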